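# A Short Route from Sampling to Optimization on Discrete Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Anari and Vuong about distributions $\mu$ on size $k$ subsets of a ground set. The theorem states that if a local down-up walk has spectral gap $k^{-O(1)}$ under every external field, then approximate local maxima of $\mu$ are within a factor $k^{O(k)}$ of the global maximum, and one of them can be found efficiently. We obtain both assertions by substituting into a single inequality, whose proof uses only the definition of the spectral gap.

The argument needs no exchange inequality, no greedy initialization, and no sampling. The resulting algorithm is deterministic, and its query bound does not depend on the values of $\mu$ or on the starting point.

## 1 Introduction

Log-concave densities on Euclidean space can be both sampled from and maximized efficiently [LV06]. One reason maximization is easy is that a concave function lies below its tangent planes, so information at one point bounds the function everywhere. Anari and Vuong [AV22] found a link between the two tasks on discrete domains: rapid mixing under all external fields forces local search to succeed. This paper derives their theorem from a discrete version of the tangent plane bound.

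Let $\mu:\binom{[n]}{k}\to\mathbb R_{\ge0}$ be a nonzero density with maximum value $\mathrm{OPT}$, and let $1\le r\le k$. Write
$$\mathcal N_r(S)=\Big\{W\in\tbinom{[n]}{k} : |W\setminus S|\le r\Big\}.$$
For $\zeta\in(0,1]$, call $S$ an *$(r,\zeta)$-local maximum* if $\mu(S)>0$ and $\mu(S)\ge\zeta\mu(W)$ for all $W\in\mathcal N_r(S)$.

For a vector $x$ and a set $A$, write $x^A=\prod_{i\in A}x_i$. An *external field* $\lambda\in\mathbb R^n_{\ge0}$ turns $\mu$ into the probability distribution $(\lambda*\mu)(W)\propto\lambda^W\mu(W)$. We consider only fields for which these weights are not all zero.

**Definition 1 (Down-Up Walk).** Let $\pi$ be a distribution on $\binom{[n]}k$. From a state $S$ in its support, the $k\leftrightarrow(k-r)$ down-up walk keeps a uniformly random subset $R\subseteq S$ of size $k-r$. It then moves to a size $k$ set $W\supseteq R$ with probability proportional to $\pi(W)$.

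For suitable $r=O(1)$, this walk has spectral gap $k^{-O(1)}$ under all fields when the generating polynomial of $\mu$ is log-concave [ALOV19], and more generally when it is fractionally log-concave [AASV21]. The following is the main theorem of [AV22], with explicit parameters.

**Theorem 2.** *Suppose that for every external field $\lambda$, the $k\leftrightarrow(k-r)$ down-up walk on $\lambda*\mu$ has spectral gap at least $\gamma\in(0,1]$. Let $\beta=3rk/\gamma$.*

*(i) Every $(r,\zeta)$-local maximum $S$ satisfies $\mu(S)\ge(\zeta/\beta)^k\cdot\mathrm{OPT}$.*

*(ii) Given $\zeta\in(0,1)$, oracle access to $\mu$, and any set in its support, a deterministic algorithm finds an $(r,\zeta)$-local maximum with at most*
$$n\,(nk)^r\big(2+k\log_{1/\zeta}(\beta/\zeta)\big)$$
*queries, and polynomial work per query.*

The setting of [AV22] is $r=O(1)$, $\gamma=k^{-O(1)}$, and constant $\zeta$. There the approximation factor is $k^{O(k)}$, and the number of queries is $O((nk)^{r+1}\log k)$.

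**Remark 3.** The requirement $\mu(S)>0$ is implicit in the statement in [AV22] and is used in its proof. It is necessary, since $\mu$ may vanish on an entire neighborhood.

### 1.1 Application to Nonsymmetric DPPs

The main application in [AV22] is to nonsymmetric determinantal point processes (DPPs). Here $\mu(S)$ is the principal minor $\det(L_S)$ of a real matrix with $L+L^\intercal\succeq0$. By a separate argument, based on total nonnegativity of Hurwitz matrices, Anari and Vuong show that $(2,\zeta)$-local maxima are within a factor $(k^4/\zeta)^k$ of optimal. Section 5 shortens that argument too, and obtains the factor $(2k^2/\zeta)^k$. That section is not needed for Theorem 2. We do not revisit their specialized running times for DPPs or their results on core-sets.

### 1.2 Techniques

Both parts of Theorem 2 come from the following lemma. It says that a log-linear upper bound that is valid near $S$ remains valid far from $S$, up to a factor $\beta^k$.

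**Lemma 4 (Tangent Bound).** *Assume the hypothesis of Theorem 2. Let $S,T\in\binom{[n]}k$ with $\mu(S)>0$, and let $x\in\mathbb R^n_{>0}$. If*
$$\mu(W)\le x^{W\setminus S}\mu(S)\qquad\text{for all }W\in\mathcal N_r(S)\text{ with }W\subseteq S\cup T,\tag{1}$$
*then $\mu(T)\le\beta^k\,x^{T\setminus S}\mu(S)$.*

To prove it, we penalize the elements outside $S$ until the walk rarely leaves $S$. A walk with a spectral gap can be stuck in this way only at a state that carries at least half of the mass. So $S$ outweighs the penalized $T$, which is the claim. A constant vector $x$ gives part (i), and changing one coordinate of that vector gives part (ii).

**Comparison with earlier work.** The only previous proof we know of is that of [AV22], which treats the two parts with different tools.

For part (i), it passes to conductance through Cheeger's inequality and applies a field, with some infinite entries, that gives $S$ and $T$ equal mass. It then expands the flow out of $S$, extracts an exchange inequality with fractional exponents by pigeonhole, and converts that inequality into an approximation guarantee. We keep two of its ideas: using a field to confine the walk to $S\cup T$, and testing the walk at the single state $S$. Choosing the field to trap the walk replaces the other steps by one geometric series. It also gives $\beta=3rk/\gamma$ in place of $O(k^r/\gamma)$. With that larger $\beta$, Lemma 4 could be deduced from their exchange inequality under a field, but the direct proof is shorter.

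The larger saving is in part (ii). To bound the length of local search, [AV22] first builds a good initial set by a greedy algorithm on conditional marginals. This algorithm needs its own approximation lemma. In the oracle model it also needs samplers for the conditional distributions and estimates of their marginals. We remove this whole stage by revealing the ground set one element at a time. Local search over arriving elements has been used before, in online MAP inference for DPPs [BKLZ20, Red+21]. The running times in [Red+21] depend on the ratio of $\mathrm{OPT}$ to the initial value. Our observation is that after each arrival, *one* best move restores a $k^{O(k)}$-approximation, however much the new element has raised the optimum.

## 2 Preliminaries

Let $P$ be a finite Markov chain that is reversible with respect to $\pi$, with state space the support of $\pi$. We use the variational definition of the spectral gap [see, e.g., LP17, Chapter 13]: the gap is at least $\gamma$ if
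$$\gamma\operatorname{Var}_\pi(f)\le\langle f,(I-P)f\rangle_\pi$$
for all real functions $f$. Taking $f$ to be the indicator of a state $S$ and dividing by $\pi(S)$ gives
$$\gamma\,(1-\pi(S))\le1-P(S,S).\tag{2}$$
This is the only fact about Markov chains that we need.

## 3 MAP Inference via Incremental Local Search

This section deduces Theorem 2(ii) from Lemma 4. Relabel the ground set so that the given starting set is $[k]$.

> **Algorithm 1: INCREMENTAL-LOCAL-SEARCH**
>
> Set $S\leftarrow[k]$. For $m=k+1,\dots,n$, run the following *phase*:
>
> 1. Find $S'$ maximizing $\mu$ among the sets in $\mathcal N_r(S)$ that are contained in $[m]$.
> 2. If $\mu(S)<\zeta\mu(S')$, *move* by setting $S\leftarrow S'$, and go back to step 1. Otherwise end the phase.
>
> Output $S$.

The value $\mu(S)$ starts positive and never decreases. By the stopping rule of the last phase, the output is an $(r,\zeta)$-local maximum.

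**Proposition 5.** *Each phase makes at most $1+k\log_{1/\zeta}(\beta/\zeta)$ moves.*

*Proof.* Suppose that phase $m$ starts at $S\subseteq[m-1]$ and first moves to $S'$. Put
$$x_m=\mu(S')/\mu(S),\qquad x_i=1/\zeta\quad\text{for }i\ne m.$$
All of these numbers exceed $1$. Consider any $W\in\mathcal N_r(S)$ with $W\subseteq[m]$ and $W\ne S$.

- If $m\in W$, then $\mu(W)\le\mu(S')=x_m\mu(S)$ by the choice of $S'$.
- If $m\notin W$, then $\mu(W)\le\mu(S)/\zeta$, because the previous phase ended at $S$. This case cannot occur in the first phase.

So (1) holds for every size $k$ set $T\subseteq[m]$, and Lemma 4 gives
$$\mu(T)\le(\beta/\zeta)^k\,x_m\,\mu(S)=(\beta/\zeta)^k\mu(S').$$
Each later move in the phase stays inside $[m]$ and multiplies the current value by more than $1/\zeta$. Hence there are at most $k\log_{1/\zeta}(\beta/\zeta)$ later moves. ∎

*Proof of Theorem 2(ii).* There are fewer than $n$ phases. Each runs step 1 once per move, and once more to stop. Step 1 makes at most $|\mathcal N_r(S)|\le\binom kr\binom nr\le(nk)^r$ queries. Now apply Proposition 5. ∎

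## 4 From Spectral Gap to Optimization via the Tangent Bound

It remains to prove Lemma 4 and Theorem 2(i).

*Proof of Lemma 4.* Let $\pi=\lambda*\mu$, where
$$\lambda_i=\begin{cases}1&\text{if }i\in S,\\ 1/(\beta x_i)&\text{if }i\in T\setminus S,\\ 0&\text{otherwise.}\end{cases}$$
Then $\pi(S)>0$, and $\pi$ is supported on subsets of $S\cup T$. By (1),
$$\pi(W)/\pi(S)\le\beta^{-|W\setminus S|}\qquad\text{for all }W\in\mathcal N_r(S).\tag{3}$$

Take one step from $S$ of the down-up walk $P$ on $\pi$, and condition on the kept set $R$. Since $S$ itself contains $R$, the walk moves to a given $W\supseteq R$ with probability at most $\pi(W)/\pi(S)$. A reachable $W$ with $|W\setminus S|=j$ trades $j$ elements of $S\setminus R$ for $j$ elements of $T\setminus S$, so there are at most $(rk)^j$ such sets. This holds for every $R$, and therefore
$$1-P(S,S)\le\sum_{j\ge1}\Big(\frac{rk}{\beta}\Big)^j=\sum_{j\ge1}\Big(\frac\gamma3\Big)^j\le\frac\gamma2.$$
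By (2), $\pi(S)\ge1/2$. Thus $\pi(T)\le\pi(S)$, which means that
$$\mu(T)\le\beta^{|T\setminus S|}\,x^{T\setminus S}\mu(S)\le\beta^k\,x^{T\setminus S}\mu(S).\qquad∎$$

*Proof of Theorem 2(i).* An $(r,\zeta)$-local maximum $S$ satisfies (1) with $x_i=1/\zeta$ for all $i$. Applying Lemma 4 with $T$ a global maximum gives $\mathrm{OPT}\le(\beta/\zeta)^k\mu(S)$. ∎

## 5 A Direct Tangent Bound for Sector-Stable Distributions

Call $\mu$ *$1/2$-sector-stable* if its generating polynomial $g_\mu(z)=\sum_W\mu(W)z^W$ is nonzero whenever all $z_i$ lie in the sector $\Gamma=\{w\ne0:|\arg w|<\pi/4\}$. If $L+L^\intercal\succeq0$ and $\mu(S)=\det(L_S)$ is not identically zero on $\binom{[n]}k$, then $\mu$ has this property [AASV21, Lemma 12]. For such densities we can show $\pi(S)\ge1/2$ without a random walk. The reduction to one variable below is taken from [AV22]. We then factor the polynomial, in place of using its Hurwitz matrix.

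**Proposition 6.** *If $\mu$ is $1/2$-sector-stable and $k\ge2$, then the conclusions of Lemma 4 and Theorem 2 hold with $r=2$ and $\beta=2k^2$.*

*Proof.* Theorem 2 used the spectral gap only through Lemma 4, and Lemma 4 used it only to show $\pi(S)\ge1/2$. So define $\lambda$ and $\pi$ as in Section 4, with the new value of $\beta$, and let
$$f(w)=\sum_W\frac{\pi(W)}{\pi(S)}\,w^{|W\setminus S|}=1+b_1w+b_2w^2+\cdots.$$

If $\operatorname{Re}w>0$, then $w^{\pm1/2}\in\Gamma$. Substituting $z_i=w^{-1/2}$ for $i\in S$ and $z_i=\lambda_iw^{1/2}$ for $i\notin S$ gives
$$g_\mu(z)=\mu(S)\,w^{-k/2}f(w).$$
Thus, if the zero entries of $\lambda$ are replaced by $\varepsilon>0$, the resulting polynomial has no root in the open right half-plane. Letting $\varepsilon\to0$, Hurwitz's theorem gives the same for the nonzero polynomial $f$.

Pairing conjugate roots, we can therefore write
$$f(w)=\prod_t(1+p_tw+q_tw^2),\qquad p_t,q_t\ge0.$$
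Comparing coefficients gives $\sum_tp_t=b_1$ and $\sum_tq_t\le b_2$. By (3), $b_j\le\binom kj^2\beta^{-j}$ for $j=1,2$, so $b_1\le1/2$ and $b_2\le1/16$. Hence
$$1/\pi(S)=f(1)\le e^{b_1+b_2}\le e^{9/16}<2.\qquad∎$$
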